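\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Dc}{D_{\rm cut}}
\newcommand{\cp}{\mathrm{cp}}

\begin{document}

\title{Sampled Quantized Network Coding for Correlated Messages: Near Optimality in Every Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much is lost when correlated real valued messages are gathered by nodes that know neither the correlation model nor the topology.
We construct a single non-adaptive code which, in every directed network and for every symmetric convex model with a noise floor, competes with the best code designed for that network and that model.
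Its delivery delay is larger by a polylogarithmic factor times the signal to noise ratio (SNR).
Apart from a small fraction of the noise floor, its mean squared error is larger by a factor of $1+\epsilon$ for ellipsoids, $O(\log(1+\mathrm{SNR}))$ for messages that are near sparse in an arbitrary basis, and $O(\log n/\log\log n)$ for all models of $n$ messages.
Two converse theorems show that no non-adaptive code can avoid the SNR factor in the delay or, with polylogarithmic overhead, the $\log n/\log\log n$ factor in the error.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

Network coding \cite{ahlswede} lets a sensor network deliver its data without computing routes.
For lossless delivery of long blocks of discrete data, it also removes the need to know how the data are correlated: random linear network coding succeeds whenever the cut-set conditions hold strictly \cite{ho}, and this extends to changing topologies \cite{haeupler}.
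Sensed data, however, are real valued and are wanted up to a distortion.
In this paper, we ask whether one \textit{non-adaptive} code can be close to the best quality-delay curve of every network and every correlation model.

Scalar quantization followed by lossless coding can waste a constant number of bits per message \cite{ziv}, which is too much when the decoder receives far fewer bits than there are messages.
Compressed sensing was brought into networks to handle this regime \cite{feizi}.
Nabaee and Labeau proposed Quantized Network Coding (QNC) for non-adaptive distributed compression, and studied its restricted isometry property numerically \cite{nabaFull}.
In \cite{nabaOne}, which is our starting point, they gave a recovery guarantee for a one-step version of QNC with near sparse Gaussian messages; see also \cite{nabaNon}.
These guarantees concern uniformly random graphs, and their reference is packet forwarding rather than the best possible code.
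Gaussian measurements are known to be near optimal for every prior when one encoder sees all the messages \cite{jalal}.
We are not aware of such a result for networks, where exponentially many cuts constrain the code at once.
We prove one here, for a code which quantizes, samples, and then mixes over a finite field.
The proof also shows that a cut-set bound approximately characterizes the optimal distortion.
Our results are information theoretic, and the decoder is not computationally efficient.

Section~\ref{sec:ProbDesc} defines the networks, the models and the benchmark.
The code and its guarantees are given in section~\ref{sec:QNC}.
Section~\ref{sec:Converse} proves the matching lower bounds, and section~\ref{sec:Conclusions} concludes.

\section{Problem Description and Notation}
\label{sec:ProbDesc}

Consider a directed network which operates for $t$ time steps.
Cycles and parallel edges are allowed, and the edge set may change from step to step, independently of the messages and the code.
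In each step, every edge carries one \textit{packet} of $L$ bits, so the delivery delay is $tL$.
There are $n\ge2$ messages $X_1,\dots,X_n\in\R$, each held by one node, and a node may hold any number of them.
A decoder node $v_0$ estimates $X=(X_1,\dots,X_n)$.

Let $\mathcal H$ be the acyclic graph whose vertices are the messages and the packets, with an arc $a\to\pi$ when the sender of packet $\pi$ holds message $a$, or has received packet $a$ in an earlier step.
Let $N$ be an upper bound on its number of vertices.
The \textit{terminals} are the packets received by $v_0$ and the messages held by $v_0$.
In a \textit{code}, each packet is an arbitrary function of its predecessors, and the estimate $\hat X$ is an arbitrary function of the terminals.
Interaction and feedback are thus allowed wherever the edges permit them.

For a set $A$ of messages, let $\rho(A)$ be the largest number of vertex-disjoint paths in $\mathcal H$ from $A$ to the terminals.
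We use two classical facts.
By Menger's theorem, some set of $\rho(A)$ vertices, called a \textit{separator}, meets all paths from $A$ to the terminals.
Moreover, $\rho$ is the rank function of a matroid, called a gammoid \cite{oxley}.
A \textit{flat} is a set whose rank grows when any element is added.

We write $\|\cdot\|$ for the Euclidean norm and $B$ for its unit ball.
The space of vectors supported on $A$ is $\R^A$, and $x_A$ is the projection of $x$ onto it.
Logarithms and entropies are in base $2$.

The correlation of the messages is described by a \textit{$\delta$-model}, that is, a closed convex set $K=-K$ with
\begin{equation}
\delta B\subseteq K\subseteq B .
\end{equation}
The second inclusion fixes the scale.
The first says that the messages may contain an unstructured part of norm $\delta>0$, so $\delta^{-2}$ plays the role of the SNR.
The norm with unit ball $K$ is $\|\cdot\|_K$, and $\|x\|_K\le\|x\|/\delta$.

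Our benchmark is the distortion of codes that are designed with full knowledge of the network and of the prior:
\begin{equation}
D^*(K,L_0)=\sup_{\text{priors on }K}\ \inf_{\text{codes with block length }L_0}\big(\E\|X-\hat X\|^2\big)^{1/2}.
\end{equation}
All priors in this paper are finitely supported.
Allowing other priors, or requiring one randomized code to work for all $x\in K$, can only increase $D^*$.

A \textit{non-adaptive} code is a random choice of encoding functions whose distribution does not depend on $K$.
Only the decoder is told $K$.
The distortion of such a code on $K$ is $\inf_{\text{decoders}}\sup_{x\in K}(\E\|x-\hat X\|^2)^{1/2}$.

The loss in distortion will be governed by a form of Pisier's martingale cotype constant \cite{pisier}:
\begin{equation}\label{Eq:Gamma}
\Gamma_J(K)^2=\sup\sum_{j=0}^{J-1}\E\|U_{j+1}-U_j\|_K^2,
\end{equation}
where the supremum is over $K$-valued martingales $U_0,\dots,U_J$ on finite probability spaces.
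Clearly $1\le\Gamma_J(K)\le2\sqrt J$.

\section{Sampled Quantized Network Coding}
\label{sec:QNC}

Fix a reference block length $L_0\ge1$, an accuracy $0<\epsilon\le1/20$, and an integer $\Lambda\ge2$. Define
\begin{gather*}
\theta=\frac{\epsilon\delta}{N},\qquad \ell=\Big\lceil3\log\frac1\theta\Big\rceil,\qquad J=\lceil\log_\Lambda n\rceil,\qquad h_j=\Lambda^j,\\
b=L_0+4\ell,\qquad T=J\ell+\lceil J/\epsilon\rceil,\qquad m=\Big\lceil\frac{32JTb\Lambda}{\epsilon^2\delta^2}\Big\rceil .
\end{gather*}
The quantizer $\Q$ rounds each coordinate toward zero into $\mathcal A=\theta^2\mathbb Z\cap[-1,1]$. For $x\in B$, these choices give
\begin{equation}\label{Eq:basic}
\|x-\Q(x)\|\le\theta\delta,\qquad (N+1)|\mathcal A|\le2^\ell,\qquad J\le\min(\ell,N),\qquad \theta\le\tfrac1{40}.
\end{equation}
Let $q$ be a prime between $2^{19\ell^2}$ and $2^{20\ell^2}$, and embed $\mathcal A$ into $\mathbb F_q$ by $\iota(z)=z/\theta^2\bmod q$.

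Each packet is divided into $Tm$ independent \textit{repetitions}.
Each repetition consists of $J$ independent \textit{streams}, of levels $j=0,\dots,J-1$, and each stream occupies one symbol of $\mathbb F_q$.
In a stream of level $j$, a message with quantized value $x_v$ becomes \textit{active}, independently of the others, with probability
\begin{equation}
p_v=1-(1-x_v^2)^{h_j}\le h_jx_v^2 .
\end{equation}
Put $Z_v=x_v$ if $v$ is active, and $Z_v=0$ otherwise.
The stream then runs random linear network coding:
\begin{equation}
Y_v=\alpha_v\,\iota(Z_v),\qquad Y_\pi=\sum_{a\to\pi}\beta_{\pi,a}Y_a,
\end{equation}
with independent uniform coefficients $\alpha_v,\beta_{\pi,a}\in\mathbb F_q$.
As in \cite{nabaOne}, the decoder knows the network and the coefficients.
It is not told which messages are active.
We call this scheme \textit{sampled QNC}. Its block length is
\begin{equation}\label{Eq:L}
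L=20\ell^2JTm=O\Big(\frac{\Lambda L_0}{\epsilon^4\delta^2}\log^9\frac{N}{\epsilon\delta}\Big).
\end{equation}

To state the guarantee, define the cut-set distortion
\begin{equation}
\Dc=\max_A\ \sup_{\text{priors on }K\cap\R^A}\ \inf_g\big(\E\|X-g(X)\|^2\big)^{1/2},
\end{equation}
where $g$ ranges over maps with at most $2^{(L_0+\ell)\rho(A)}$ values.

\begin{theorem}\label{th:main}
For every network, every $t$ for which $\mathcal H$ has at most $N$ vertices, every decoder node, and every $\delta$-model $K$, the distortion $D$ of sampled QNC satisfies
\begin{equation}\label{Eq:main}
D\le(1+5\epsilon)\Gamma_J(K)\Dc+2\epsilon\delta\le(1+5\epsilon)\Gamma_J(K)D^*(K,L_0)+6\epsilon\delta .
\end{equation}
\end{theorem}

At level $j$, the active messages may overload a part of the network.
We show that this part lies behind a cut smaller than $h_j$, and that all other samples can be decoded once the cut is known.
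We then write the estimation error as a sum of $J$ martingale differences.
The $j$'th difference is almost supported behind the $j$'th cut, and additional description bits barely reduce it.
Hence it is also a hard input for the benchmark.\footnote{Several ingredients are borrowed: sampling by squared magnitude \cite{fkv}, random sampling in matroids \cite{karger}, the analysis of random codes along disjoint paths \cite{ho}, averaging over the number of revealed samples \cite{montanari,rt}, and the energy increment method \cite{tao}.}
Three lemmas prepare the proof.

\begin{lemma}\label{lem:cut}
(a) $\Dc\le D^*(K,L_0)+2\theta$.

(b) Let $W\in\R^A$ be a finitely valued random vector with $\|W\|\le2$. There is a function $\hat W$ of $W$, with at most $2^{(L_0+2\ell)\rho(A)}$ values, such that
\[
\E\|W-\hat W\|^2\le\Dc^2\,\E(\|W\|_K+\theta)^2 .
\]
\end{lemma}

\begin{proof}
(a) Let $X$ have a prior on $K\cap\R^A$, and put $U=\Q((1-\theta)X)$.
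By (\ref{Eq:basic}), $U\in K\cap\R^A$ and $\|U-X\|\le2\theta$.
Run the best code for the prior of $U$, and take a separator $F$ of $A$.
Messages outside $A$ are zero.
By induction in topological order, the contents of $F$ therefore determine the content of each vertex that cannot be reached from $A$ without meeting $F$.
This includes all terminals.
Each vertex of $F$ takes at most $2^{L_0+\ell}$ values, so the output of the code is an admissible $g(X)$.

(b) If $\rho(A)=0$, the uniform prior on $\pm x$ shows that $\|x\|\le\Dc$ for all $x\in K\cap\R^A$, and we take $\hat W=0$.
Otherwise, let $r$ be the least positive multiple of $\theta$ with $r\ge\|W\|_K$.
It takes at most $2/(\delta\theta)+1\le2^\ell$ values.
Reweight the probability measure by $r^2/\E r^2$, and apply the definition of $\Dc$ to $W/r$.
This gives a map $g$ with $\E\, r^2\|W/r-g(W/r)\|^2\le\Dc^2\,\E r^2$.
Take $\hat W=r\,g(W/r)$.
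\end{proof}

Until the last paragraph of the proof of theorem~\ref{th:main}, $X$ denotes the \textit{quantized} message vector, with an arbitrary prior on the finite set $\Q(K)\subseteq(1+\theta)K\cap B$.
Let $\Ob_i$ consist of the coefficients and the terminal symbols of repetition $i$.

\begin{lemma}\label{lem:decode}
For each level $j$ there is a flat $A_j=A_j(X)$ with $\rho(A_j)\le h_j-1$ such that the vector $Z$ of the level $j$ stream of repetition $i$ satisfies
\[
H(Z_{A_j^c}\mid\Ob_i,A_j)\le5\theta^3 .
\]
\end{lemma}

\begin{proof}
Fix $X=x$, and write $p(U)=\sum_{v\in U}p_v\le h_j$.
Take a maximizer of $p(U)-\rho(U)$, choosing the empty set if the maximum is zero, and let $A=A_j(x)$ be its closure.
Then $A$ is also a maximizer, and either $\rho(A)=0$ or $\rho(A)<p(A)\le h_j$.
Maximality gives
\begin{equation}\label{Eq:contract}
p(U)\le\rho'(U):=\rho(U\cup A)-\rho(A),\qquad U\subseteq A^c .
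\end{equation}
Here $\rho'$ is the rank function of the contracted matroid. It is positive on nonempty sets, since $A$ is a flat.

Call $z\in\mathcal A^{A^c}$ \textit{light} if $|U|\le3\ell\rho'(U)$ for every subset $U$ of its support.
If $Z_{A^c}$ is not light, some flat of $\rho'$, of rank $r\ge1$, has more than $3\ell r$ active elements.
There are at most $n^r$ flats of rank $r$.
By (\ref{Eq:contract}), the number $\nu$ of active elements in one of them has $\E2^\nu\le e^r$.
Thus $Z_{A^c}$ is light, except with probability $\sum_{r\ge1}(en2^{-3\ell})^r\le2\cdot2^{-2\ell}$.

Next, define transfer vectors over $\mathbb F_q$, with one coordinate per terminal.
For a terminal $a$, let $\psi_a$ be its unit vector. For other vertices, let $\psi_a=\sum_{a\to\pi}\beta_{\pi,a}\psi_\pi$.
After subtracting the contribution of the packets that it has itself sent, the decoder has
$y=\sum_v\alpha_v\iota(Z_v)\psi_v$.
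Let $\Psi_U$ be the span of $\{\psi_v:v\in U\}$.
Expanding the recursion until it meets a separator shows that $\dim\Psi_U\le\rho(U)$. We also have
\begin{equation}\label{Eq:rank}
\Prob\big(\dim\Psi_U\le\rho(U)-s\big)\le(N/q)^s,\qquad s=0,1,\dots
\end{equation}
To see this, take $\rho(U)$ disjoint paths from $U$, each stopped at its first terminal, and put a marker at the end of each.
The marked vectors are linearly independent.
Visit the other vertices $a$ in reverse topological order, revealing the coefficients $\beta_{\pi,a}$.
If $a$ lies on one of the paths, move the marker from its successor $\pi$ to $a$.
The rank of the marked vectors drops by at most one.
It drops only if the span of the other marked vectors contains $\psi_a$ but not $\psi_\pi$, which happens for at most one value of $\beta_{\pi,a}$.
There are at most $N$ moves, and (\ref{Eq:rank}) follows.

Given $A$, let the decoder look for a light $z$ with $y-\sum_{v\notin A}\alpha_v\iota(z_v)\psi_v\in\Psi_A$.
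Condition on $Z$, with $Z_{A^c}$ light. Then $Z_{A^c}$ passes this test.
Suppose that another light $z$ differs from it on a set $U$.
At least half of $U$ lies in one of the two supports, so $r=\rho'(U)\ge|U|/(6\ell)$.
Given the $\beta$'s, the vector $z$ passes with probability $q^{-(\dim\Psi_{U\cup A}-\dim\Psi_A)}$.
By (\ref{Eq:rank}) for $U\cup A$, and since $\dim\Psi_A\le\rho(A)$, its probability of passing is at most
\[
\sum_{s=0}^r(N/q)^sq^{-(r-s)}\le(2N/q)^r\le2^{-18\ell^2r}\le2^{-3\ell|U|}.
\]
At most $2^{\ell w}$ vectors differ from $Z_{A^c}$ in exactly $w$ places.
Summing over $w\ge1$, the total error probability is at most $\zeta=4\cdot2^{-2\ell}\le4\theta^6$.
Fano's inequality bounds the conditional entropy by $2\sqrt\zeta+\zeta n\ell\le5\theta^3$.
\end{proof}

A \textit{probe of level $j$} is a random vector $\xi$ whose coordinates are independent given $X$, with $\xi_v=X_v$ with probability $X_v^2$ for $v\notin A_j$, and $\xi_v=0$ in all other cases.
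Probes are used only in the analysis, and they have two simple properties.
First, $H(\xi)\le2\ell$, because $\xi$ is described by a list of its nonzero entries and a stop symbol, and it has at most one nonzero entry on average.
Second, $h_j$ probes, independent given $X$, can be simulated from the vector $Z_{A_j^c}$ of one level $j$ stream.
For each nonzero entry $Z_v$, it suffices to draw $h_j$ Bernoulli variables of mean $Z_v^2$, conditioned on at least one success.

\begin{lemma}\label{lem:leak}
Let $\F\subseteq\F'$ be finite $\sigma$-fields, with $A_j$ measurable in $\F$. Let $\xi$ be a probe of level $j$, independent of $\F'$ given $X$. Then $d=\E[X|\F']-\E[X|\F]$ satisfies
\[
\E\|d_{A_j^c}\|^2\le8\,I(\xi;\F'\mid\F).
\]
\end{lemma}

\begin{proof}
Fix an atom of $\F'$ and the atom of $\F$ containing it. Let $P'$ and $P$ be the conditional laws of $\xi$ on them.
For a unit vector $u$ supported on $A_j^c$, put $f(\xi)=\sum_{v:\xi_v\ne0}u_v/\xi_v$.
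Given $X$, it has mean $\langle u,X\rangle$ and variance at most $1$, so its second moment is at most $2$.
By the Cauchy--Schwarz inequality,
\[
\langle u,d\rangle^2=\Big(\sum_\xi f\,(P'-P)\Big)^2\le2\sum_\xi f^2(P'+P)\cdot\sum_\xi\big(\sqrt{P'}-\sqrt P\big)^2\le8\,\mathrm{KL}(P'\|P).
\]
Maximize over $u$, and average over the atoms.
\end{proof}

\begin{proof}[Proof of theorem~\ref{th:main}]
We construct auxiliary random variables $M_0,\dots,M_J$, called \textit{hints}, and a deterministic counter $i$. They define
\begin{gather*}
\F_j=\sigma(\Ob_1,\dots,\Ob_i,M_0,\dots,M_j),\qquad V_j=\E\|X-\E[X|\F_j]\|^2,\\
d_j=\E[X|\F_{j+1}]-\E[X|\F_j].
\end{gather*}
Initially $i=0$, $M_j=A_j$ for $j<J$, and $M_J=X$.
Sums over $j$ run from $0$ to $J-1$.

There are $T$ stages.
Each stage increases $i$ by less than $m$.
It also appends to each $M_j$ with $j<J$ at most $h_j-1$ probes, and an index of at most $(L_0+2\ell)(h_j-1)$ bits.
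A flat is determined by a basis, so $H(A_j)\le\ell(h_j-1)$. Also, $H(X)\le\ell h_J$.
Consequently, at all times,
\begin{equation}\label{Eq:budget}
M_0\text{ is constant},\qquad H(M_{j+1})\le2Tb\Lambda h_j .
\end{equation}
In particular, the actual decoder can achieve the mean squared error $V_0$.
The hints never use repetitions beyond the $i$'th, so those repetitions remain independent of $\F_J$ given $X$.
Each stage has two steps.

\textit{Sampling step.}
For each $j<J$, draw fresh probes $\xi^j_1,\dots,\xi^j_{h_j}$ of level $j$, independent of each other and of everything else given $X$.
We choose numbers $0\le\kappa<m$ and $0\le s_j<h_j$, replace $i$ by $i+\kappa$, and append the first $s_j$ probes of level $j$ to $M_j$.
We claim that some choice gives
\begin{equation}\label{Eq:leak}
\sum_j\E\|(d_j)_{A_j^c}\|^2\le\epsilon^2\delta^2 .
\end{equation}
We prove this by averaging over all choices. In this paragraph, $i$ is the old value of the counter.
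Fix $j$ and all $s_{j'}$ with $j'\ne j$.
Let $M$ be the enlarged hint $M_{j+1}$.
Let $G_\kappa$ consist of $\Ob_1,\dots,\Ob_{i+\kappa}$, the enlarged hints $M_0,\dots,M_{j-1}$, and the old hint $M_j$.
By lemma~\ref{lem:leak}, the $j$'th term of (\ref{Eq:leak}) is at most
$8I(\xi^j_{s_j+1};M\mid G_\kappa,\xi^j_1,\dots,\xi^j_{s_j})$.
By the chain rule, the average of this bound over $s_j$ is
\[
\frac8{h_j}I(\xi^j_1,\dots,\xi^j_{h_j};M\mid G_\kappa)\le\frac8{h_j}\Big(I(\Ob_{i+\kappa+1};M\mid G_\kappa)+5\theta^3\Big).
\]
For the inequality, simulate the probes from the vector $Z_{A_j^c}$ of repetition $i+\kappa+1$.
This does not change their joint law with $(M,G_\kappa)$.
Then use data processing and lemma~\ref{lem:decode}, noting that $G_\kappa$ determines $A_j$.
Since $M$ does not depend on $\kappa$, the chain rule also gives $\sum_\kappa I(\Ob_{i+\kappa+1};M\mid G_\kappa)\le H(M)$.
By (\ref{Eq:budget}), the left side of (\ref{Eq:leak}) is on average at most
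\[
\frac{16JTb\Lambda}{m}+40J\theta^3\le\epsilon^2\delta^2,
\]
which proves the claim.

\textit{Quantization step.}
Let $\F_j$, $V_j$ and $d_j$ have their values after the sampling step, and put $W_j=(d_j)_{A_j}$.
On each atom of $\F_j$ the set $A_j$ is fixed, and we apply lemma~\ref{lem:cut}(b) to the conditional law of $W_j$.
The resulting $\hat W_j$ is $\F_{j+1}$-measurable.
It is determined by the atom and an index of at most $(L_0+2\ell)(h_j-1)$ bits.
We append this index to $M_j$, for all $j<J$ simultaneously.

Write $\Gamma=\Gamma_J(K)$.
The martingale $\E[X|\F_j]$ takes values in $(1+\theta)K$.
Hence (\ref{Eq:Gamma}), (\ref{Eq:leak}) and $\|\cdot\|_K\le\|\cdot\|/\delta$ give
\[
\Big(\sum_j\E(\|W_j\|_K+\theta)^2\Big)^{1/2}\le(1+\theta)\Gamma+\epsilon+\theta\sqrt J\le(1+3\epsilon)\Gamma .
\]
Using (\ref{Eq:leak}) once more,
\begin{equation}\label{Eq:Delta}
\Big(\sum_j\E\|d_j-\hat W_j\|^2\Big)^{1/2}\le\Delta:=(1+3\epsilon)\Gamma\Dc+\epsilon\delta .
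\end{equation}

\textit{Progress.}
Let $\Phi_s$ be the value of $\sum_jV_j$ at the end of stage $s$, so that $\Phi_0\le J$.
After the quantization step, the estimate $\E[X|\F_j]+\hat W_j$ is available at level $j$.
By orthogonality, its mean squared error is $V_{j+1}+\E\|d_j-\hat W_j\|^2$.
Since $V_J=0$, (\ref{Eq:Delta}) yields
\[
\Phi_s\le\sum_jV_j-V_0+\Delta^2,
\]
where the $V_j$ are taken after the sampling step of stage $s$.
These values satisfy $\sum_jV_j\le\Phi_{s-1}$ and $\sum_jV_j\le JV_0$. Therefore,
\[
\Phi_s\le(1-1/J)\Phi_{s-1}+\Delta^2,\qquad V_0\le\Delta^2+\Phi_{s-1}-\Phi_s .
\]
The first inequality gives $\Phi_{J\ell}\le Je^{-\ell}+J\Delta^2\le2J\Delta^2$.
Summing the second over the remaining $\lceil J/\epsilon\rceil$ stages, we find a stage with $V_0\le(1+2\epsilon)\Delta^2$.

Thus every prior on $\Q(K)$ has a decoder with root mean squared error at most $(1+\epsilon)\Delta$.
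There are finitely many inputs and observations, decoders may be taken $B$-valued, and the mean squared error is convex in the decoder.
By the minimax theorem, one decoder achieves this bound for every input in $\Q(K)$.
Adding the quantization error $\theta\delta$ proves the first inequality of (\ref{Eq:main}).
The second follows from lemma~\ref{lem:cut}(a), since $2(1+5\epsilon)\Gamma\theta\le5\sqrt J\theta\le4\epsilon\delta$.
\end{proof}

It remains to evaluate $\Gamma_J$ for the models of interest. Let $B_1$ be the unit ball of $\ell_1$.

\begin{theorem}\label{th:models}
Sampled QNC achieves $D\le(1+5\epsilon)\Gamma D^*(K,L_0)+6\epsilon\delta$, where:
\begin{enumerate}
\item[(a)] $\Gamma=2\sqrt{\lceil\log n/\log\Lambda\rceil}$ for every $\delta$-model;
\item[(b)] $\Gamma=1$ if the model is an ellipsoid;
\item[(c)] $\Gamma=2+6\sqrt{\ln(1+\delta^{-2})}$ for the near sparse model $K=(\lambda\phi B_1+\delta B)\cap B$, with any $\lambda>0$ and any orthonormal matrix $\phi$.
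\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the bound $\Gamma_J\le2\sqrt J$, and (b) follows from orthogonality of martingale differences in a Hilbert space.

For (c), we use a smoothed entropy, as is common in online learning \cite{ghai}.
We may assume $\phi=I$.
Put $K_0=\lambda B_1+\delta B$, so that $\|\cdot\|_K\le\|\cdot\|_{K_0}+\|\cdot\|$.
Write the final value of a $K$-valued martingale as $U_J=S+S'$, with $\|S\|_1\le\lambda$ and $\|S'\|\le\delta$.
Clipping each $S_v$ to the interval between $0$ and $(U_J)_v$ preserves these bounds and ensures $\|S\|\le1$.
Split $S=S^+-S^-$, and take conditional expectations of the three parts.
The Euclidean term and the martingale of $S'$ each contribute at most $1$ to $\Gamma_J(K)$.
It suffices to show that the differences $d_j$ of the martingale of $S^+$, and likewise of $S^-$, satisfy
\begin{equation}\label{Eq:sparse}
\sum_j\E\|d_j\|_{K_0}^2\le8\ln(1+\delta^{-2}).
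\end{equation}

Let $\tau=\delta^2/\lambda$.
For one step with difference $d$, let $w_v\ge0$ be the larger of the values of coordinate $v$ before and after the step. Then $\sum_vw_v\le2\lambda$.
Put $\Theta=\sum_vd_v^2/(w_v+\tau)$.
The part of $d$ on $\{w_v\le\tau\}$ has squared Euclidean norm at most $2\tau\Theta$.
By the Cauchy--Schwarz inequality, the other part has squared $\ell_1$ norm at most $4\lambda\Theta$.
Hence $\|d\|_{K_0}^2\le4\Theta/\lambda$.

For $s\ge0$, the function $\varphi(s)=(s+\tau)\ln(1+s/\tau)-s$ has $\varphi''(s)=1/(s+\tau)$ and $0\le\varphi(s)\le s\ln(1+s/\tau)$.
By Taylor's theorem and the martingale property, a step increases the expected sum of $\varphi$ over the coordinates by at least $\E\Theta/2$.
By Jensen's inequality, the final sum is at most
$\lambda\ln(1+\|S^+\|^2/(\lambda\tau))\le\lambda\ln(1+\delta^{-2})$.
This proves (\ref{Eq:sparse}).
\end{proof}

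Part (c) covers the two-state Gaussian messages of \cite{nabaOne}.
Let the entries of $\phi^TX$ be independent, with variance $\sigma_s^2$ with probability $k/n$ and variance $\sigma_z^2$ otherwise.
With probability $1-e^{-\Omega(k)}$, there are at most $2k$ entries of the first kind, their energy is at most $4k\sigma_s^2$, and the remaining energy is at most $4n\sigma_z^2$.
On this event, $X/R$ lies in the model of part (c), with
\[
R=2\sqrt{k\sigma_s^2+n\sigma_z^2},\qquad\lambda=\frac{3k\sigma_s}{R},\qquad\delta^{-2}=1+\frac{k\sigma_s^2}{n\sigma_z^2}.
\]
No randomness or density of the graph is needed, and $\phi$ may be aligned with its bottlenecks in any way.

The encoding does not depend on $v_0$ or on $t$.
During one run, every node therefore obtains the guarantee at every time, relative to a code built for that node and that time alone.
Taking $\Lambda$ of order $\log n$ in part (a) keeps the logarithmic form of (\ref{Eq:L}), and gives the factor $O(\log n/\log\log n)$ in mean squared error.

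\section{Converse Results}
\label{sec:Converse}

In this section, we show that the factor $\delta^{-2}$ in (\ref{Eq:L}) and the factor in theorem~\ref{th:models}(a) are both necessary.
The bounds hold for all non-adaptive codes, even if the nodes know the network and share all their randomness with the decoder.
Both examples use one time step, and have no edges other than those entering $v_0$.

\begin{theorem}\label{th:snr}
Let $0<\eta\le1/2$, $\delta\le\eta^2$, $n\ge1+\delta^{-2}$, and $w=\lceil\log(1/\eta)\rceil$.
There are a network and a family of ellipsoidal $\delta$-models, each with $D^*(K,1)\le4\eta$, such that every non-adaptive code with
$L\le\eta^4/(4w\delta^2)$
has distortion at least $1/3$ on some member of the family.
\end{theorem}

\begin{proof}
Write $x=(s,y)\in\R\times\R^k$, where $k=n-1$.
One node holds $y$ and has $w$ edges to $v_0$. The node holding $s$ has none.
For a unit vector $u\in\R^k$, let
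\[
K_u=\Big\{(s,y):\ s^2+\frac{\|y\|^2}{\eta^2}+\frac{(\langle u,y\rangle-\delta s/\eta)^2}{4\delta^2}\le1\Big\}.
\]
On $\delta B$ this quadratic form is at most $1/4+5/16$, so $K_u$ is a $\delta$-model.
On $K_u$, the number $\eta\langle u,y\rangle/\delta$ is within $2\eta$ of $s$.
An encoder that knows $u$ clips it to $[-1,1]$ and sends it with accuracy $\eta$.
The decoder estimates $y$ by zero, and the total error is at most $4\eta$.

For the lower bound,\footnote{This is a form of one-way correlation estimation, for which the strong data processing inequality is the standard tool \cite{hadar}.} fix the randomness of the code.
Let $\sigma\in\{\pm1\}$ and $a\in\{\pm1\}^k$ be uniform, and let $\nu_1,\dots,\nu_k$ be signs of mean $\gamma=\delta/\eta^2$, all independent. Put
\[
s=\sigma/2,\qquad y=\frac{\eta a}{2\sqrt k},\qquad u_v=\frac{\sigma a_v\nu_v}{\sqrt k}.
\]
The first two terms of the quadratic form add up to $1/2$.
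The third equals $\eta^2(\frac1k\sum_v\nu_v-\gamma)^2/(16\delta^2)$ and has mean at most $1/64$.
So $x\in K_u$ with probability at least $31/32$.

The received string $Y$ has $wL$ bits and is a function of $a$.
Given $\sigma$, the signs of $u$ are the output of a memoryless binary symmetric channel with uniform input $a$ and correlation $\pm\gamma$.
For such a channel, $I(Y;u\mid\sigma)\le\gamma^2I(Y;a)$, by Mrs.\ Gerber's lemma \cite{wz}.
Each of $Y$ and $u$ is independent of $\sigma$, so
\[
I(\sigma;Y,u)\le I(Y;u\mid\sigma)\le\gamma^2wL\le1/4 .
\]
Pinsker's inequality gives $\E(\E[\sigma|Y,u])^2\le(\ln2)/2$.
Every estimate of $s$ from $(Y,u)$ thus has mean squared error above $0.16$.
We may clip the estimate to $[-1/2,1/2]$, after which the event $x\notin K_u$ contributes at most $1/32$.
Averaging over the randomness of the code, some $u$ and some $x\in K_u$ have mean squared error above $1/9$.
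\end{proof}

\begin{theorem}\label{th:levels}
For all integers $J\ge2$ and $L\ge1$, there are a network with $n\le N\le(JL)^{O(J)}$ and a family of $\delta$-models with $\delta=J^{-9/2}/12$ such that each member has $D^*(K,1)\le4/\sqrt J$, while every non-adaptive code with block length $L$ has distortion at least $1/3$ on some member.
\end{theorem}

\begin{proof}
Put $\chi=J^{-4}/6$, and let $k_j=(100J^2L)^{J+2-j}$ and $\Omega_j=\{0,1\}^{k_j}$ for $1\le j\le J+1$.
For $j\le J$, node $j$ holds a block $x_j$ of $3k_j/\chi^2$ messages, and has $4J^2k_{j+1}$ edges to $v_0$.
In this block, choose unit vectors $c_j(a)$, $a\in\Omega_j$, whose pairwise inner products are at most $\chi$ in absolute value.
They exist by Hoeffding's inequality for random sign vectors.

Given maps $f_j:\Omega_j\to\Omega_{j+1}$ and a label $a_1\in\Omega_1$, put $a_{j+1}=f_j(a_j)$ and $z(a_1)=(c_1(a_1),\dots,c_J(a_J))$. Let
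\[
K_f=\mathrm{conv}\{\pm z(a_1):a_1\in\Omega_1\}+\chi B .
\]
We show that error $8$ is achievable on $K_f$ with block length $1$, while a non-adaptive code has error at least $\sqrt{J/2}$ for some $f$.
Dividing $K_f$ by $2\sqrt J$ then proves the theorem.

\textit{A code that knows $f$.}
Write $x=\sum_aw_1(a)z(a)+e$, with $\|w_1\|_1\le1$ and $\|e\|\le\chi$.
Let $w_j$ and $\mu_j$ be the images on $\Omega_j$ of the measures $w_1$ and $|w_1|$, so that $|w_j|\le\mu_j$.
Node $j$ rounds $\langle x_j,c_j(a)\rangle$ to a multiple $\hat w_j(a)$ of $\chi$, which is within $3\chi$ of $w_j(a)$.
It lists the labels with $|\hat w_j(a)|>J^{-2}$.
At most $2J^2$ labels are listed, and the others have $|w_j(a)|\le2J^{-2}$.
The node sends the pairs $(f_j(a),\hat w_j(a))$ of the listed labels, using at most $2k_{j+1}$ bits for each.
The decoder estimates the first block by zero, and block $j+1$ by the sum of $\hat w_j(a)c_{j+1}(f_j(a))$ over this list.

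Call $a\in\Omega_j$ \textit{heavy} if $\mu_j(a)>1/J$.
Images of heavy labels are heavy.
Let $r_j$ be the $\mu_j$-mass of the labels which are not heavy but have a heavy image.
The mass of heavy labels grows by $r_j$ from $\Omega_j$ to $\Omega_{j+1}$, so $\sum_jr_j\le1$.
Apart from $e$, the error in block $j+1$ has four parts:
\begin{itemize}
\item listed labels contribute at most $2J^2\cdot3\chi=J^{-2}$;
\item unlisted heavy labels contribute at most $J\cdot2J^{-2}$;
\item other unlisted labels with a heavy image contribute at most $r_j$;
\item the rest is $\sum_a\omega(a)c_{j+1}(a)$ with $\|\omega\|_\infty\le1/J$ and $\|\omega\|_1\le1$, which has norm at most $\sqrt{1/J+\chi}$.
\end{itemize}
Their sum is at most $r_j+5/\sqrt J$.
Including the first block and $e$, the total error is at most $1+1+5+\chi\le8$.

\textit{A non-adaptive code.}
Fix its randomness. Let $a_1$ and the maps $f_j$ be uniform and independent, and let $x=z(a_1)$.
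Node $j$ sends a function $Y_j$ of $a_j$, with $k_j/25$ bits.
Write $\cp(U|V)=\E\sum_u\Prob(U=u|V)^2$. We use two facts.
If $Y$ has $r$ bits, then
\begin{equation}\label{Eq:cp1}
\cp(U|V,Y)\le2^r\sqrt{\cp(U|V)},
\end{equation}
because the optimal probability of guessing $U$ lies between $\cp$ and $\sqrt{\cp}$, and $r$ bits multiply it by at most $2^r$.
If $g$ is a uniformly random map into $\{0,1\}^k$, independent of $(U,V)$, then, as in the leftover hash lemma \cite{ill},
\begin{equation}\label{Eq:cp2}
\cp(g(U)|V,g)\le\cp(U|V)+2^{-k}.
\end{equation}

We claim that $\cp(a_j|f_{<j},Y_{<j})\le2^{1-k_j}$. This is clear for $j=1$.
If it holds for $j$, then by (\ref{Eq:cp1}), conditioning on $2k_j/25$ further bits leaves $\cp$ at most $2^{-k_j/4}\le2^{-k_{j+1}}$.
We apply this to $Y_j$.
Since the code is non-adaptive, $f_j$ is independent of $(a_j,f_{<j},Y_{\le j})$, and (\ref{Eq:cp2}) gives the claim for $j+1$.

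The maps $f_{\ge j}$ are independent of $(a_j,f_{<j},Y_{<j})$, and $Y_{\ge j}$ has at most $2k_j/25$ bits.
So $\cp(a_j|f,Y_1,\dots,Y_J)\le2^{-k_j/4}$.
The posterior mean of the unit vector $c_j(a_j)$ then has expected squared norm at most $2^{-k_j/4}+\chi\le1/2$.
Every block therefore contributes at least $1/2$ to the mean squared error.
Averaging over the randomness of the code completes the proof.
\end{proof}

For $L\ge\log n$, theorem~\ref{th:levels} allows $J$ of order $\log n/\log L$, and forces a ratio of at least $J/144$ between the mean squared errors.
In the other direction, suppose that $N$ is polynomial in $n$, that $1/\delta$ is polylogarithmic, and that $L\le n$ exceeds a sufficiently large power of $\log n$.
Then theorem~\ref{th:models}(a) applies with $L_0=1$ and $\Lambda=\lfloor\sqrt L\rfloor$.
Up to the additive term in (\ref{Eq:main}), the worst case price of non-adaptivity in mean squared error, at delay overhead $L$, is thus
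\[
\Theta\Big(\frac{\log n}{\log L}\Big).
\]

Convexity cannot be dropped.
Take unit vectors $c(a)\in\R^{12k}$, $a\in\{0,1\}^k$, at mutual distance at least $1$, and a map $f$ from the labels to $\{\pm1\}$.
Let a node with one edge to $v_0$ hold $\eta c(a)$, let a node without edges hold $f(a)/2$, and allow a perturbation of norm $\eta/3$.
If $f$ is known, one bit gives error at most $2\eta$.
For uniform $a$ and $f$, however, a non-adaptive string $Y$ of $L$ bits has $\E(\E[f(a)|Y,f])^2=\cp(a|Y)\le2^{L-k}$.
Its error stays above $1/3$ unless $L=\Omega(n)$.

\section{Conclusions}
\label{sec:Conclusions}

Non-adaptive distributed compression is near optimal in every network, for every symmetric convex model with a noise floor.
Sampling the quantized messages by their energy and mixing them at random approaches the cut-set distortion, with a delay overhead that is polylogarithmic in the size of the network and nearly linear in the SNR.
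In the worst case, the dependence on the SNR is optimal up to logarithms, and the loss in distortion is optimal up to a constant.
We have not optimized the logarithmic factor in (\ref{Eq:L}), and efficient decoding remains open.
It is also open whether mixing over the real field, as in the original QNC, can reduce the dependence on the SNR when the target distortion is close to the noise floor.

\end{document}
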